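# A Short Proof of Consistency for Distance Averages of Random Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short self-contained proof of the strong consistency theorem of Baddeley and Molchanov for the empirical distance average is given. As in their work, the window is compact, the uniform metric on distance functions induces the Hausdorff metric, the empirical mean distance function converges uniformly, and the optimal threshold is unique. The proof rests on the fact that a set lying between two others fits the mean distance function at least as well as the worse of the two. Their closure condition on level sets is needed at the optimal threshold only. Under their slope condition and a functional limit theorem we also derive the limit law of the Hausdorff error, whose formula needs a correction at local maxima.

*AMS Subject Classification:* 60D05, 62M30.

*Keywords & Phrases:* distance average; distance function; Hausdorff metric; level set; random closed set; strong consistency.

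## 1. Introduction

This paper gives an elementary proof that the distance average of a random closed set is consistently estimated from a sample. The distance average, due to Baddeley and Molchanov [1], is the level set of the mean distance function whose own distance function is nearest to that mean. Its estimator is built in the same way from the sample mean, so that both the function and the level are random.

Estimation at a *fixed* level is well understood. Molchanov [6] proved convergence in the Hausdorff metric when the set $\{h\le p\}$ is the closure of $\{h<p\}$. Jankowski and Stanberry [5] and Dambrine and Puig [2] treated the zero level of the mean signed distance function. The additional difficulty for the distance average is to control the level.

The only earlier proof known to us is that of [1, Theorem 6.4]. It applies Molchanov's theorem at every positive level, asserts that the empirical criterion converges uniformly on compact intervals of levels, and passes to minimum points. To complete that argument one must prove the uniformity, and also deal with empirical thresholds that approach the ends of their range.

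Our proof needs neither step. Distance functions are monotone in the set, so a level set lying between the true and the empirical averages would be almost optimal. Uniqueness of the optimal level forbids this. The empirical criterion therefore has to converge at only one level. The device of replacing uniform convergence by a shape property is familiar for convex criteria, see Hjort and Pollard [4]. Here it is applied to sets ordered by inclusion.

Section 2 fixes the notation. Section 3 contains the whole proof of the consistency theorem. The remaining sections are supplements: Section 4 considers other metrics and convex windows, and Section 5 treats the limit law of [1, Theorem 6.6]. All theorem numbers from [1] refer to the 1995 report.

## 2. Distance Functions and Distance Average

Let $W$ be a non-empty compact subset of a locally compact separable metric space $(\mathbb E,\rho)$. We write $\|f\|=\sup_{x\in W}|f(x)|$, and $\rho_{\mathrm H}$ for the Hausdorff metric.

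A *distance function* $d(x,F)$, defined for non-empty closed $F$, is real-valued, lower semicontinuous in $x$, measurable in $F$, and satisfies:

**(D1)** $F\subset G$ implies $d(\cdot,F)\ge d(\cdot,G)$;

**(D2)** $F=\{x:\ d(x,F)\le0\}$.

It may take negative values. The consistency theorem of [1] is stated for the Hausdorff metric, which is identified there with the uniform metric $\Delta_W^\infty$ on distance functions. Accordingly, except in Proposition 4.1, we use the uniform metric and assume that

$$\|d(\cdot,F)-d(\cdot,G)\|=\rho_{\mathrm H}(F,G)\quad\text{for non-empty compact }F,G\subset W.\tag{2.1}$$

The basic example is the metric distance function $d(x,F)=\rho(x,F)$.

Let $X_1,X_2,\dots$ be i.i.d. copies of a non-empty random closed set $X$. As in [1], the mean $\bar d(x)=\mathbf E\,d(x,X)$ is finite and lower semicontinuous, and the empirical mean $d_n^*=n^{-1}\sum_{i\le n}d(\cdot,X_i)$ is assumed to satisfy

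$$\delta_n=\|d_n^*-\bar d\|\to0\quad\text{a.s.}\tag{2.2}$$

Introduce the compact level sets and their errors

$$X(\varepsilon)=\{x\in W:\ \bar d(x)\le\varepsilon\},\qquad g(\varepsilon)=\|d(\cdot,X(\varepsilon))-\bar d\|,$$

$$X_n^*(\varepsilon)=\{x\in W:\ d_n^*(x)\le\varepsilon\},\qquad g_n(\varepsilon)=\|d(\cdot,X_n^*(\varepsilon))-d_n^*\|.$$

The error of an empty set is $+\infty$.

**Definition 2.1.** Let $\bar\varepsilon$ and $\bar\varepsilon_n^*$ be the smallest minimum points of $g$ and $g_n$. The *distance average* and the *empirical distance average* are
$$\overline X=X(\bar\varepsilon),\qquad \overline X_n^*=X_n^*(\bar\varepsilon_n^*).$$

In Section 3, $\bar\varepsilon_n^*$ may be any level with $g_n(\bar\varepsilon_n^*)\le\inf g_n+o(1)$, so it does not matter whether this infimum is attained.

Call a level $\varepsilon$ *regular* if $X(\varepsilon)$ is the closure of $\{x\in W:\ \bar d(x)<\varepsilon\}$.

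## 3. Consistency of the Empirical Distance Average

Fix an outcome for which $\delta_n\to0$. The definition of $\delta_n$ gives

$$X(\varepsilon-\delta_n)\subset X_n^*(\varepsilon)\subset X(\varepsilon+\delta_n).\tag{3.1}$$

The following lemma is essentially the fixed-level result of [6]. We include its standard proof.

**Lemma 3.1.** *If $\varepsilon$ is regular, $X(\varepsilon)\ne\emptyset$ and $t_n\to\varepsilon$, then $\rho_{\mathrm H}(X_n^*(t_n),X(\varepsilon))\to0$.*

PROOF. Fix $r>0$ and let $\eta\downarrow0$. The compact sets $X(\varepsilon+\eta)$ decrease to $X(\varepsilon)$. The open $r$-neighbourhoods of the sets $X(\varepsilon-\eta)$ increase and, by regularity, cover $X(\varepsilon)$. By compactness, for some $\eta>0$ both sets $X(\varepsilon\pm\eta)$ are within Hausdorff distance $r$ of $X(\varepsilon)$. For large $n$, (3.1) places $X_n^*(t_n)$ between these two sets. □

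**Theorem 3.2.** *Assume (2.1) and (2.2). If $g$ has a unique minimum point $\bar\varepsilon$, and this level is regular, then*

$$\bar\varepsilon_n^*\to\bar\varepsilon\quad\text{and}\quad\rho_{\mathrm H}(\overline X_n^*,\overline X)\to0\quad\text{a.s.}$$

PROOF. Put $J(F)=\|d(\cdot,F)-\bar d\|$, so that $g(\varepsilon)=J(X(\varepsilon))$. Uniqueness implies that $g(\bar\varepsilon)$ is finite. The optimality of $\bar\varepsilon_n^*$, (2.1) and Lemma 3.1 yield

$$J(\overline X_n^*)\le g_n(\bar\varepsilon)+o(1)\le g(\bar\varepsilon)+\rho_{\mathrm H}(X_n^*(\bar\varepsilon),\overline X)+o(1)=g(\bar\varepsilon)+o(1).\tag{3.2}$$

If $F\subset G\subset H$, then by (D1) the function $d(\cdot,G)$ lies pointwise between $d(\cdot,F)$ and $d(\cdot,H)$. Hence

$$J(G)\le\max(J(F),J(H)).\tag{3.3}$$

Fix $\eta>0$. Since $g(\bar\varepsilon\pm\eta)>g(\bar\varepsilon)$, it follows from (3.2) and (3.3) that, for large $n$, neither of the sets $X(\bar\varepsilon\pm\eta)$ lies between $\overline X$ and $\overline X_n^*$. But, by (3.1),

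$$\bar\varepsilon_n^*\ge\bar\varepsilon+\eta+\delta_n\quad\text{implies}\quad\overline X\subset X(\bar\varepsilon+\eta)\subset\overline X_n^*,$$

$$\bar\varepsilon_n^*\le\bar\varepsilon-\eta-\delta_n\quad\text{implies}\quad\overline X_n^*\subset X(\bar\varepsilon-\eta)\subset\overline X.$$

Thus $|\bar\varepsilon_n^*-\bar\varepsilon|<\eta+\delta_n$ for large $n$, whence $\bar\varepsilon_n^*\to\bar\varepsilon$. Now apply Lemma 3.1 with $t_n=\bar\varepsilon_n^*$. □

Theorem 3.2 contains [1, Theorem 6.4], which assumes in addition that $\bar\varepsilon>0$ and that *every* positive level is regular. That assumption is restrictive. The level $\min_W\bar d$ is never regular, so for non-negative $d$ it forces some point of $W$ to belong to $X$ almost surely.

The same proof gives [1, Theorem 6.5].

**Corollary 3.3.** *Assume (2.1). Let non-empty random compact sets $Y_n\subset W$ converge weakly to $X$, where $g$ has a unique minimum point and this level is regular. Then the distance averages of $Y_n$ converge to $\overline X$ in the Hausdorff metric.*

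PROOF. By Skorokhod's representation we may suppose that $Y_n\to X$ a.s. Then (2.1) and bounded convergence give
$$\|\mathbf E\,d(\cdot,Y_n)-\bar d\|\le\mathbf E\,\rho_{\mathrm H}(Y_n,X)\to0.$$
The only properties of $d_n^*$ used above were lower semicontinuity and uniform convergence, so it can be replaced by $\mathbf E\,d(\cdot,Y_n)$. □

## 4. Other Metrics and Convex Windows

### 4.1. Other metrics

Inequality (3.3) is specific to the uniform metric. For other metrics and non-negative $d$, the usual subsequence argument works if all positive levels are regular. The next statement covers, for instance, the $L^p$ metrics on $W\subset\mathbb R^m$ with the metric distance function.

**Proposition 4.1.** *Define $g$ and $g_n$ by a pseudometric $\mathfrak m$ such that $\mathfrak m(d_n^*,\bar d)\to0$ a.s. and the map $F\mapsto d(\cdot,F)$ is $(\rho_{\mathrm H},\mathfrak m)$-continuous on non-empty compact subsets of $W$. Suppose that (2.2) holds, $d\ge0$, $\bar d$ is bounded on $W$, all positive levels are regular, and $g$ has a unique minimum point $\bar\varepsilon>0$. Then $\rho_{\mathrm H}(\overline X_n^*,\overline X)\to0$ a.s.*

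PROOF. Lemma 3.1 gives $g_n(\bar\varepsilon)\to g(\bar\varepsilon)$. For large $n$, the set $\overline X_n^*$ is therefore non-empty, and it is unchanged if $\bar\varepsilon_n^*$ is truncated at $\|\bar d\|+1$. So every subsequence has a further subsequence along which $\bar\varepsilon_n^*\to\varepsilon\in[0,\infty)$. By (3.1) and compactness, $X(\varepsilon)\ne\emptyset$.

Along this subsequence, $\overline X_n^*\to X(\varepsilon)$. For $\varepsilon>0$ this is Lemma 3.1. For $\varepsilon=0$, apply (D2) to a countable dense subset of $X(0)$ to see that a.s. $X(0)\subset X_i$ for all $i$. Then
$$X(0)\subset\overline X_n^*\subset X(\bar\varepsilon_n^*+\delta_n),$$
and the sets on the right converge to $X(0)$.

Consequently $g(\varepsilon)=\lim g_n(\bar\varepsilon_n^*)\le\lim g_n(\bar\varepsilon)=g(\bar\varepsilon)$, so that $\varepsilon=\bar\varepsilon$. □

### 4.2. Convex windows

We return to the uniform metric. For the Euclidean distance function in a convex window, the optimal threshold equals the optimal error, and uniqueness is not needed.

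**Proposition 4.2.** *Let $W\subset\mathbb R^m$ be convex and $d(x,F)=\rho(x,F)$. Then*

$$\bar\varepsilon=\min_F\|\rho(\cdot,F)-\bar d\|,\tag{4.1}$$

*where $F$ runs over non-empty compact subsets of $W$, and $|\bar\varepsilon_n^*-\bar\varepsilon|\le\delta_n$. In particular, if (2.2) holds and $\bar\varepsilon$ is regular, then $\rho_{\mathrm H}(\overline X_n^*,\overline X)\to0$ a.s.*

PROOF. Denote the minimum in (4.1) by $\tau$. It is attained at some $F$, since the non-empty compact subsets of $W$ form a compact space. The function $\bar d$ is non-negative and 1-Lipschitz, so $\bar d\le t+\rho(\cdot,X(t))$. Hence $g(t)\le t$ if and only if

$$\rho(\cdot,X(t))\le\bar d+t\quad\text{on }W.\tag{4.2}$$

On $F$ we have $\bar d\le\tau$. Thus $F\subset X(\tau)$, and (4.2) holds for $t=\tau$. Therefore $g(\tau)=\tau=\min g$.

Suppose that also $g(\varepsilon)=\tau$ for some $\varepsilon<\tau$, and put $t=(\varepsilon+\tau)/2$. For $x\in W\setminus X(t)$, the segment from $x$ to a nearest point $y$ of $X(\varepsilon)$ meets $\{\bar d=t\}$ at distance at least $t-\varepsilon$ from $y$. So
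$$\rho(x,X(t))\le\rho(x,X(\varepsilon))-(t-\varepsilon)\le\bar d(x)+\tau-(t-\varepsilon)=\bar d(x)+t.$$
Then (4.2) holds and $g(t)\le t<\tau$, a contradiction. This proves (4.1).

The same formula holds with $d_n^*$ in place of $\bar d$, and its right-hand side is 1-Lipschitz in the function. Lemma 3.1 finishes the proof. □

The proof also shows that $\bar\varepsilon$ is the least $t$ satisfying (4.2). A similar passage to the largest admissible set is used for the Hausdorff middle of two sets in [7].

## 5. Limit Distribution of the Error

Write $h=\bar d$ and $p=\bar\varepsilon$. Let $B(x,\delta)$ be the closed ball in $W$, and put

$$\omega(x,\delta)=\min_{B(x,\delta)}h-h(x).$$

We use condition (H2) of [1]; its condition (H1) is not required.

**(H2)** For some $\kappa>0$, $\omega(x,\delta)/\delta\to L(x)$ as $\delta\downarrow0$, uniformly on $K=\{x\in W:\ |h(x)-p|\le\kappa\}$, where $L$ is upper semicontinuous and does not vanish.

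Put $\ell=-L>0$ and $W_0=\{x\in W:\ h(x)=p\}$. Let $W_+$ be the set of limits of sequences $y_k\in W$ with $h(y_k)>p$ and $h(y_k)\to p$. Finally, let
$$u_n=d_n^*-\bar d-(\bar\varepsilon_n^*-\bar\varepsilon),\qquad\text{so that}\qquad\overline X_n^*=\{x\in W:\ h(x)+u_n(x)\le p\}.$$

Below, $f^+$ and $f^-$ are the positive and negative parts of $f$, and $\sup\emptyset=0$.

**Theorem 5.1.** *Assume (H2). If $a_n\to\infty$ and $a_nu_n$ converges weakly in $C(W)$ to $\tilde\zeta$, then $a_n\rho_{\mathrm H}(\overline X_n^*,\overline X)$ converges in distribution to $\Lambda(\tilde\zeta)$, where*

$$\Lambda(f)=\max\Big(\sup_{W_0}f^+/\ell,\ \sup_{W_+}f^-/\ell\Big).$$

*If $W_+=W_0$, the limit is $\sup_{W_0}|\tilde\zeta/L|$.*

PROOF. The extended continuous mapping theorem [8, Theorem 1.11.1] states that if $\Lambda_n(f_n)\to\Lambda(f)$ whenever $f_n\to f$, then $\xi_n\Rightarrow\xi$ implies $\Lambda_n(\xi_n)\Rightarrow\Lambda(\xi)$. So we may assume that the $u_n$ are deterministic and that $a_nu_n\to f$ uniformly.

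*Continuity on $K$.* Each $\omega(\cdot,\delta)$ is bounded on $K$, hence so is $\ell$. Therefore $h(y)\ge h(x)-C\rho(x,y)$ for $x\in K$ and small $\rho(x,y)$, uniformly in $x$. Together with lower semicontinuity, this shows that $K$ is compact and $h|_K$ is continuous. In particular, $W_+\subset W_0$. The functions $\omega(\cdot,\delta)/\delta$ are now lower semicontinuous on $K$, and so is their uniform limit $L$. Thus $\ell$ is continuous on $K$.

*Local computation.* Let $x_n\to x$ and $a_n(h(x_n)-p)\to s\in\mathbb R$. Then $x\in W_0$, and (H2) gives, for each $r>0$,

$$\min_{B(x_n,r/a_n)}a_n(h+u_n-p)\to s+f(x)-r\ell(x).$$

The ball meets $\overline X_n^*$ exactly when this minimum is non-positive. Hence $a_n\rho(x_n,\overline X_n^*)\to(s+f(x))^+/\ell(x)$. The case $u_n=0$ gives the corresponding limit for $\overline X$, so

$$a_n\big|\rho(x_n,\overline X_n^*)-\rho(x_n,\overline X)\big|\to\frac{|(s+f(x))^+-s^+|}{\ell(x)}.\tag{5.1}$$

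*Upper bound.* If the two sets differ, their Hausdorff distance is attained at a point $x_n$ of their symmetric difference, and then $|h(x_n)-p|\le\|u_n\|$. So (5.1) applies along subsequences. If $s\le0$, its limit is at most $f^+(x)/\ell(x)$. If $s>0$, then $x\in W_+$ and the limit is at most $|f(x)|/\ell(x)$. In both cases it is at most $\Lambda(f)$.

*Lower bound.* The left side of (5.1) never exceeds $a_n\rho_{\mathrm H}(\overline X_n^*,\overline X)$. Taking $x_n=x\in W_0$ gives the limit $f^+(x)/\ell(x)$. For $x\in W_+$ with $s=-f(x)>0$, take $x_n\to x$ with $h(x_n)=p+s/a_n$. This gives the limit $f^-(x)/\ell(x)$.

To find such $x_n$, we use penalisation as in Ekeland's principle [3]. Let $c=\frac12\min_K\ell$, $y\in K$ and $p<t\le h(y)$. Let $z$ minimise $h+c\rho(\cdot,y)$ on the compact set $K\cap\{h\ge t\}$. If $h(z)>t$, then for small $\delta$ a minimum point of $h$ on $B(z,\delta)$ lies in the same set and gives a smaller value. Thus $h(z)=t$ and $c\rho(z,y)\le h(y)-t$. Consequently

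$$\limsup_{t\downarrow p}\rho(x,\{h=t\})\le\rho(x,y)+(h(y)-p)/c.$$

For $x\in W_+$, the right-hand side can be made arbitrarily small by the choice of $y$. □

Theorem 6.6 of [1] states the limit $\sup_{W_0}|\tilde\zeta/L|$ without the condition $W_+=W_0$. (Its hypothesis is printed with $\sqrt n(d_n^*-\bar d)$ in place of $d_n^*-\bar d$; we follow the derivation that precedes it.) For continuous $\bar d$, the condition means that $W_0$ contains no local maximum of $\bar d$ on $W$. It cannot simply be omitted.

EXAMPLE **5.2.** Let $W=[-3,1]$ and $d(x,F)=\rho(x,F)$. Form $X$ from $\{0\}$ by adding each of $[-3,0]$ and $[0,1]$ independently with probability $1/2$. Then $\bar d(x)=|x|/2$, all positive levels are regular, and $g$ has the unique minimum point $\bar\varepsilon=1/2$. Conditions (H1) and (H2) of [1] hold with $\ell=1/2$. However, $W_0=\{-1,1\}$ and $W_+=\{-1\}$.

Let $\alpha_n$ and $\beta_n$ be the proportions of observations that omit the left and the right segment. Then $d_n^*(x)$ equals $\alpha_n|x|$ for $x\le0$ and $\beta_nx$ for $x\ge0$. For large $n$, the empirical version of (4.2) is tight at $x=-3$, which gives
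$$\bar\varepsilon_n^*=\frac{3\alpha_n(1-\alpha_n)}{1+\alpha_n}.$$
The derivative of this expression at $\alpha_n=1/2$ is $-1/3$. Hence $\sqrt n\,u_n$ converges weakly to a process $\tilde\zeta$ with
$$\tilde\zeta(-1)=4\xi_1/3,\qquad\tilde\zeta(1)=\xi_2+\xi_1/3,$$
where $\xi_1,\xi_2$ are independent $N(0,1/4)$ variables. By Theorem 5.1 the limit of the normalised error is $2\max(|\tilde\zeta(-1)|,\tilde\zeta(1)^+)$. This never exceeds $\sup_{W_0}|\tilde\zeta/L|=2\max(|\tilde\zeta(-1)|,|\tilde\zeta(1)|)$ and is smaller with positive probability, so the two laws differ.
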